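# Decomposing Gaussian tensors with one Hankel or randomly structured factor, up to nearly $n^2$ rank-1 terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one factor matrix of an $n\times n\times n$ tensor lies in a known linear space, the method of Comon, Sørensen and Tsigaridas computes decompositions with at most $n$ rank-1 terms. For random tensors without structure, the best known polynomial-time algorithms handle about $n^{3/2}$ terms. We show that one structured factor can raise this number to $n^2/(\log n)^{O(1)}$. Two factors are assumed standard Gaussian. The third is a Gaussian Hankel or Toeplitz matrix, or an unknown combination of at most $n^2/(\log n)^{O(1)}$ known Gaussian matrices. With high probability, all terms are recovered from noiseless data, to any prescribed accuracy, in polynomial time. The number of terms is optimal up to the logarithmic factor.

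**Key words:** Tensor, canonical decomposition, structure, Toeplitz, Hankel, overcomplete decomposition.

## 1 Motivation

A count of parameters allows an $n\times n\times n$ tensor to determine on the order of $n^2$ rank-1 terms, but efficient algorithms stop well short of this. For generic factors, $(2-\epsilon)n$ terms can be computed [6]. For random components, in the symmetric model, the bound is $n^{3/2}/(\log n)^{O(1)}$ [7], [8], and low-degree lower bounds indicate that the exponent $3/2$ is a barrier [9]. The recent algorithm of [10] goes further, but needs time $n^{\tilde O(\ell)}$ for about $n^{3/2}\ell^{1/2}$ terms.

In applications, a factor matrix often has a known structure. Comon, Sørensen and Tsigaridas [1, Prop. 8] consider an $I\times J\times K$ tensor with $R$ terms, whose third factor lies in a known linear space of dimension $\omega\le K^2/4$. They reduce the decomposition to a linear system and rank-1 approximations, under the condition
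$$R^2-KR+\omega-1\le 0 .$$
This forces $R\le K$, and reads $R\le K-2$ for a Hankel or Toeplitz factor. Further algorithms for structured factors appear in [2], [3]. Larger values of $R$ have been reached with at least two block-Hankel factors [4], or with a Vandermonde factor [5], which is a nonlinear constraint. We know of no polynomial-time guarantee beyond the exponent $3/2$ with a single Hankel factor, or with a single factor in a random linear space.

We give such a guarantee for Gaussian factors. With $n=\min(I,J)$, our algorithm handles up to $n\min(n,K)/(\log n)^{O(1)}$ terms. For $K=O(n)$, this is within a logarithmic factor of the point where uniqueness fails even if the third factor is given. Unlike the generic, non-iterative statement of [1], ours holds with high probability, and the last stage is a geometrically convergent iteration.

The Hankel case rests on the following observation. The displacement of the Gram matrix of the slices contains the first column of the Hankel factor, together with a large noise. This noise is small between neighbouring frequencies. The column can therefore be estimated in narrow bands and then assembled. The other columns follow one at a time, each from a rank-1 approximation.

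Several ingredients are borrowed. Displacement operators come from [12], and the alignment of phases is a form of angular synchronization [13]. Rank-1 approximation of contracted slices, followed by power steps and residual corrections, is used in [11], where local convergence is proved for $R=o(n^{3/2})$. Using fresh data at each least squares step follows [14].

## 2 Notation

Data are real. The columns of a matrix $X$ are written $x_r$. We denote by $\|X\|$ the spectral norm, by $\|X\|_F$ the Frobenius norm, by $\|X\|_c$ the largest norm of a column, and by $\|X\|_\infty$ the largest modulus of an entry. The diagonal part of $X$ is $\operatorname{Diag}X$, and $\operatorname{Off}X=X-\operatorname{Diag}X$. The identity is $\mathrm{Id}$, and $X^*$ is the conjugate transpose.

The Khatri-Rao product $\odot$ and the entrywise product $\circ$ are related by
$$(X\odot Y)^T(X'\odot Y')=(X^TX')\circ(Y^TY').$$
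Since $X\circ(E^TF)=(\mathrm{Id}\odot E)^T(X\otimes \mathrm{Id})(\mathrm{Id}\odot F)$, we have Schur's inequality
$$\|X\circ(E^TF)\|\le\|X\|\,\|E\|_c\|F\|_c. \tag{1}$$

A tensor with factors $A,B,C$ is written
$$\boldsymbol T=(A,B,C)\cdot\boldsymbol I=\sum_{r=1}^R a_r\otimes b_r\otimes c_r .$$
Its first unfolding is $T^{(1)}=(A\odot B)C^T$. Contractions are written as in $\boldsymbol T(\cdot,\cdot,x)=\sum_r\langle c_r,x\rangle a_rb_r^T$.

## 3 Structured tensor decomposition

### 3.1 Model and result

**Definition 1.** *Let $A$ and $B$ be $I\times R$ and $J\times R$ matrices of independent $N(0,1)$ entries. The $K\times R$ factor $C$ is drawn independently of them, in one of two ways.*

- *Model (H): $C_{ir}=h_{i+r-1}$, where the unknown $h_p$ are independent $N(0,1)$.*
- *Model (S): $C=\sum_{p=1}^{\omega}\gamma_pS(p)$, where $\gamma$ is a fixed unknown unit vector. The matrices $S(p)$ are known, are independent of $A$ and $B$, and have independent $N(0,1)$ entries.*

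A Toeplitz factor reduces to (H) by reversing the order of the columns. In (S), the span of the $S(p)$ is a uniformly distributed linear space.

**Proposition 2 (main result).** *There are absolute constants $\kappa$ and $n_0$ with the following property. Let $n=\min(I,J)\ge n_0$ and $K_0=\min(n,K)$. Let $\boldsymbol T=(A,B,C)\cdot\boldsymbol I$ follow Definition 1, with*
$$n<R\le\frac{nK_0}{(\log n)^\kappa},\qquad\text{and, in model (S),}\quad \omega\le\frac{K_0^2}{(\log n)^\kappa}. \tag{2}$$
*There is an algorithm that takes $\boldsymbol T$, $R$, an accuracy $\xi\in(0,1/2)$, and the $S(p)$ in model (S). With probability at least $1-n^{-10}$, for every $\xi$, it returns factors such that*
$$\max_r\|\hat a_r\otimes\hat b_r\otimes\hat c_r-a_r\otimes b_r\otimes c_r\|_F\le\xi .$$
*It uses $(IJK)^{O(1)}\log(1/\xi)$ real arithmetic operations and SVDs of matrices of polynomial size.*

The range $R\le n$ is omitted because the classical matrix pencil method covers it for $K\geq 2$. In the other direction, a dimension count gives the following limit.

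**Proposition 3.** *Fix $C$ with no zero column, and suppose $R(I+J-1)>IJK$, which holds in particular if $R>nK$. For almost every $(A,B)$, the tensor $\boldsymbol T$ has infinitely many decompositions with third factor $C$ and different sets of rank-1 terms.*

*Proof.* The differential of $(A,B)\mapsto\boldsymbol T$ has its maximal rank on an open set of full measure. There, the fibres are manifolds of dimension at least $R(I+J)-IJK>R$. The pairs giving one set of rank-1 terms form finitely many manifolds of dimension $R$. ∎

### 3.2 Conventions

For the proof of Proposition 2, set
$$L=\log n,\quad \varepsilon=L^{-\kappa/12},\quad \delta=\sqrt\varepsilon,\quad k=\lfloor K_0/2\rfloor,\quad \rho=R/k,\quad\theta=\sqrt{\rho/n}.$$
Then (2) gives $k^{-1/2}\le\theta\le2\varepsilon^6$ and $R\le n^2$. We also use the norm
$$\|X\|_\tau=\max(\|X\|_c,\ \|X\|/\tau),\qquad\tau=\varepsilon\sqrt n .$$

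We write $x\lesssim y$ if $x\le L^cy$ for large $n$, where $c$ is an absolute constant **independent of $\kappa$**. A term of norm $\lesssim y$ is written $\tilde O(y)$, with the spectral norm as the default for matrices. Finitely many exponents $c$ occur. We take $\kappa$ large enough that every quantity $\tilde O(\delta)$ below tends to zero.

Each probabilistic estimate below fails with conditional probability at most $n^{O(1)}e^{-L^2}$. Only $n^{O(1)}$ of them are used, so a union bound gives the stated probability. We leave this qualification implicit.

From now on, $C$ denotes the first $k$ rows of the third factor, divided by $\sqrt k$, and $\Omega=C^TC$. Split the first $n$ rows of each of the other two factors into groups of $m=\lfloor n/L^3\rfloor$ rows. A group divided by $\sqrt m$ is called a *block*. A *pair* $(A,B)$ consists of one block from each factor, and $(A,B,C)\cdot\boldsymbol I$ is a rescaled part of the data.

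A block is *fresh* if the proof has not yet conditioned on it. A quantity is *fixed* if it is determined by what has been conditioned on. Fresh blocks have independent $N(0,1/m)$ entries. We shall use $O(L^2)$ blocks, out of about $L^3$ in each factor.

### 3.3 Auxiliary lemmas

We use the Davis–Kahan and Wedin perturbation bounds without comment, together with the following known facts.

**Lemma 4.** *In (ii) and (iii), matrix sizes are $n^{O(1)}$.*

*(i) (Hypercontractivity [15, Ch. 5–6].) If $f$ is a scalar or vector polynomial of bounded degree in Gaussian variables, then $\|f\|\lesssim(\mathbb E\|f\|^2)^{1/2}$ in Euclidean norm.*

*(ii) ([16, Thm. 1.5].) A centred matrix $Z$ with jointly Gaussian entries satisfies $\|Z\|^2\lesssim\|\mathbb EZZ^T\|+\|\mathbb EZ^TZ\|$.*

*(iii) ([16, Thm. 1.6].) Suppose $\|Y\|\le b$ and $\|\mathbb EYY^T\|,\|\mathbb EY^TY\|\le v^2$. The average of $m$ independent copies of $Y$ is $\mathbb EY+\tilde O(v/\sqrt m+b/m)$.*

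*(iv) (Hanson–Wright inequality and a net [17, Ch. 4 and 6].) Let $G,G'$ be independent standard Gaussian matrices with $s$ columns, and let $W$ be fixed and symmetric. With probability at least $1-4e^{-t}$, both $\|G^TWG-(\operatorname{tr}W)\mathrm{Id}\|$ and $\|G^TWG'\|$ are*
$$O\big(\|W\|_F\sqrt{s+t}+\|W\|(s+t)\big).$$

**Lemma 5.** *In both models, and for every block $G$,*
$$\|C\|^2\lesssim\rho,\quad\|C\|_\infty+\|\Omega-\mathrm{Id}\|_\infty\lesssim k^{-1/2},\quad\|G\|^2\lesssim R/n\le\rho,\quad\|G^TG-\mathrm{Id}\|_\infty\lesssim n^{-1/2}.$$
*In particular $\|C\|_\tau=1+o(1)$. With $q=2\lceil L\rceil$, the entrywise powers of $\Omega$ satisfy, for all $X$,*
$$\|X\circ\Omega^{\circ t}\|\le2\|X\|\quad(t\le q),\qquad X\circ\Omega^{\circ q}=\operatorname{Diag}X+\tilde O(\varepsilon\|X\|). \tag{3}$$

*Proof.* We have $\mathbb ECC^T=\rho\,\mathrm{Id}$ and $\mathbb E\Omega=\mathrm{Id}$, so Lemma 4(ii) bounds $\|C\|$. In both models, each entry of $\Omega$ is a sum of $k$ uncorrelated terms of variance at most $2/k^2$. Lemma 4(i) gives the entrywise bounds. The same arguments apply to $G$.

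The first part of (3) follows from (1), since $\|C\|_c^{2q}=1+\tilde O(\theta)$. For the second, $\Omega^{\circ q}$ has diagonal entries $1+\tilde O(\theta)$ and other entries of modulus at most $e^{-q}\le n^{-2}$, while $\|X\|_F\le n\|X\|$. ∎

**Lemma 6.** *Let $G$ be a fresh block and $(A,B)$ a fresh pair. Let $U,V,U',V'$ be fixed $R\times R$ matrices, and let $E,F$ be fixed matrices with $R$ columns.*

*(a) $\|(U^T(G^TG-\mathrm{Id})V)\circ(E^TF)\|\lesssim\varepsilon\|U\|\|V\|\|E\|_\tau\|F\|_\tau$.*

*(b) Put $Z=(U^TA^TAV)\circ(U'^TB^TBV')$ and $\nu=\|U\|\|V\|\|U'\|\|V'\|$. Then*
$$\|Z-\mathbb EZ\|\lesssim\varepsilon\nu,\qquad\|F(Z-\mathbb EZ)\|_\tau\lesssim\varepsilon\nu\|F\|_\tau .$$

*(c) Put $\Gamma=(A^TA)\circ(B^TB)$. For fixed vectors $f,g$,*
$$|f^T(\Gamma-\mathrm{Id})g|\lesssim\|g\|\big(\|f\|/n+\|f\|_\infty/\sqrt n\big).$$

*Proof.* In (a) and (b), normalize the norms on the right to 1.

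(a) Let $X=E^TF$, so that $\|X\|\le\tau^2$ and $\|X\|_c,\|X^T\|_c\le\tau$. The matrix $(U^TG^TGV)\circ X$ is an average of $m$ copies of
$$Y=\operatorname{diag}(u)\,X\operatorname{diag}(v),\qquad u=U^Tg,\quad v=V^Tg,$$
with $g$ standard Gaussian. Let $Y'=Y$ if $\|u\|_\infty,\|v\|_\infty\le L^2$, and $Y'=0$ otherwise. Both $\mathbb P(Y'\ne Y)$ and $\|\mathbb EY-\mathbb EY'\|$ are at most $n^{O(1)}e^{-L^4/4}$. Moreover $\|Y'\|\le L^4\tau^2$, and
$$\mathbb EY'Y'^T\preceq L^4\,(U^TU)\circ(XX^T).$$
By (1), the right side has norm at most $L^4\tau^2$. The same bound holds for $\mathbb EY'^TY'$. Lemma 4(iii) gives a deviation $\lesssim\tau/\sqrt m+\tau^2/m\lesssim\varepsilon$.

(b) We have
$$Z-\mathbb EZ=(U^T(A^TA-\mathrm{Id})V)\circ((BU')^T(BV'))+(U'^T(B^TB-\mathrm{Id})V')\circ(U^TV).$$
Lemmas 4(i) and 5 give $\|BU'\|_\tau,\|BV'\|_\tau\lesssim1$. Applying (a) to both terms, conditionally on $B$ for the first, proves the spectral bounds.

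It remains to bound the columns. A column of $Z$ is $z=x\circ y$, where $x$ and $y$ are independent. Their means $\bar x,\bar y$ have norm at most 1. Their covariances are at most $(2/m)\mathrm{Id}$, because $\operatorname{Cov}(A^TAv)=(\|v\|^2\mathrm{Id}+vv^T)/m$. By the Schur product theorem,
$$\operatorname{Cov}z\preceq\frac4{m^2}\mathrm{Id}+\frac2m\operatorname{diag}(\bar x\circ\bar x+\bar y\circ\bar y).$$
Hence $\mathbb E\|F(z-\mathbb Ez)\|^2\le4R/m^2+4/m\lesssim\theta^2$, and Lemma 4(i) applies.

(c) We have $\mathbb E\Gamma=\mathrm{Id}$. The entries $\Gamma_{rs}$, $r\le s$, are uncorrelated, by sign symmetry and independence of the columns. Their variance is $m^{-2}$ for $r<s$, and at most $8/m$ for $r=s$. So $f^T\Gamma g$ has variance at most $2\|f\|^2\|g\|^2/m^2+8\|f\|_\infty^2\|g\|^2/m$. Apply Lemma 4(i). ∎

As a special case,
$$Y^TY=\mathrm{Id}+\tilde O(\varepsilon)\qquad\text{for }Y=A\odot B,\ A\odot C,\ B\odot C. \tag{4}$$
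Lemmas 5 and 6 and equation (4) hold, with the same proofs, when $m$ is replaced by $n$.

## 4 Approximate solutions via rank-1 approximations

In this section the structure is used to compute a matrix $\tilde C$ such that
$$\|\tilde C-sC\|_c\le\varepsilon\qquad\text{for some sign }s. \tag{5}$$
We first show that a rank-1 approximation improves any good guess of a column.

**Lemma 7.** *Let $\boldsymbol T=(A,B,C)\cdot\boldsymbol I$ for a fresh pair. For $x\in\mathbb R^k$, let $(\hat a,\hat b)$ be a leading pair of unit singular vectors of $\boldsymbol T(\cdot,\cdot,x)$, and put $\Phi(x)=\boldsymbol T(\hat a,\hat b,\cdot)$. Simultaneously for all $r$ and all $x$ with $\|x-c_r\|\le3\varepsilon$,*
$$(\hat a,\hat b)=\pm(a_r,b_r)+\tilde O(\varepsilon),\qquad\|\Phi(x)-c_r\|\le\varepsilon .$$

*Proof.* Put $\boldsymbol T_r=\boldsymbol T-a_r\otimes b_r\otimes c_r$. For fixed $y$, Lemma 4(iv) with $t=2n$ gives
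$$\|A\operatorname{diag}(y)B^T\|\lesssim\|y\|/\sqrt n+\|y\|_\infty .$$
Take $y=C^Tx$, with $x$ in a $1/2$-net of the unit sphere of size at most $5^k$. A union bound shows that $\boldsymbol T$, and hence each $\boldsymbol T_r$, has norm $\lesssim1$ as a trilinear form. Taking instead the $r$th column of $\operatorname{Off}\Omega$ for $y$ gives $\|\boldsymbol T_r(\cdot,\cdot,c_r)\|\lesssim\theta$.

Given $a_r$, $B$ and $C$, the matrix $\boldsymbol T_r(a_r,\cdot,\cdot)=\sum_{s\ne r}\langle a_r,a_s\rangle b_sc_s^T$ is centred Gaussian. By Lemma 4(ii), its norm is $\lesssim(\|B\|+\|C\|)/\sqrt m\lesssim\theta$. The same holds for $\boldsymbol T_r(\cdot,b_r,\cdot)$.

The rest is deterministic. We have $\boldsymbol T(\cdot,\cdot,x)=a_rb_r^T+\tilde O(\varepsilon)$. After a common sign change, which does not affect $\Phi$, we get $\hat a=a_r+\alpha$ and $\hat b=b_r+\beta$ with $\alpha,\beta=\tilde O(\varepsilon)$. Since $\hat a$ is a unit vector,
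$$\langle\hat a,a_r\rangle=\tfrac12(1+\|a_r\|^2-\|\alpha\|^2)=1+\tilde O(\varepsilon^2),$$
and likewise for $\hat b$. Therefore
$$\Phi(x)=\langle\hat a,a_r\rangle\langle\hat b,b_r\rangle c_r+\boldsymbol T_r(a_r,\hat b,\cdot)+\boldsymbol T_r(\alpha,b_r,\cdot)+\boldsymbol T_r(\alpha,\beta,\cdot)=c_r+\tilde O(\varepsilon^2).\qquad∎$$

### 4.1 One Hankel factor

**Proposition 8.** *In model (H), under (2), a matrix satisfying (5) can be computed from $O(L)$ blocks.*

*Proof.* **Displacement.** Let $w_r=(h_r,\dots,h_{r+k-2})^T/\sqrt k$. Deleting the last row of $C$ gives $[w_1,\dots,w_R]$, and deleting its first row gives $[w_2,\dots,w_{R+1}]$. Put $u=w_1$ and $v=w_{R+1}$. Since $R>k$, these are independent $N(0,\mathrm{Id}/k)$ vectors.

From a fresh pair, compute $T^{(1)T}T^{(1)}=C\Gamma C^T$. Let $D$ be its leading principal submatrix of order $k-1$ minus its trailing one. For $x\in\mathbb C^{k-1}$, write $x^\uparrow=(x,0)$ and $x^\downarrow=(0,x)$. With $W=C(\Gamma-\mathrm{Id})C^T$, telescoping gives
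$$x^*(D-uu^T+vv^T)y=(x^\uparrow)^*Wy^\uparrow-(x^\downarrow)^*Wy^\downarrow . \tag{6}$$
By Lemma 6(c), applied to real and imaginary parts, fixed vectors $x',y'\in\mathbb C^k$ satisfy
$$|x'^*Wy'|\lesssim(\rho/n+\sqrt{\rho/n})\|x'\|\|y'\|\lesssim\theta\|x'\|\|y'\|.$$

**Frequency bands.** Let $P$ be the cyclic downward shift of $\mathbb C^{k-1}$, whose eigenvectors are the Fourier vectors. Put $d=\lceil\varepsilon^{-4}\rceil$ and $\lambda=d/k$. Split the frequencies into consecutive bands of size $d+1$, discarding at most $d$ of them. Let $\mathcal V_j$ consist of the vectors in the span of the $j$th band **whose last coordinate is zero**. These spaces are orthogonal and have dimension $d$. Their sum has codimension at most $k/d+d=O(\varepsilon^4k)$.

Suppose $x$ lies in the sum of $g$ consecutive spaces $\mathcal V_j$. Its last coordinate vanishes, so $x^\downarrow=(Px)^\uparrow$. Hence
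$$\|x^\downarrow-\zeta x^\uparrow\|=O(g\lambda)\|x\|,$$
where $|\zeta|=1$ and $\zeta$ depends only on the bands. If $x$ and $y$ are fixed vectors in this sum, the main terms on the right of (6) cancel. We obtain
$$|x^*(D-uu^T+vv^T)y|\lesssim\theta g\lambda\|x\|\|y\|. \tag{7}$$

Let $u_j,v_j$ be the projections of $u,v$ on $\mathcal V_j$. The variables $\|u_j\|^2$, $\|v_j\|^2$ and $u_j^*v_j$ have means $\lambda$, $\lambda$ and $0$, and variances $O(d/k^2)$. By Lemma 4(i), they lie within $\tilde O(\varepsilon^2\lambda)$ of their means. The codimension bound similarly gives $u=\sum_ju_j+\tilde O(\varepsilon^2)$.

Apply (7) with $g=1$ to an orthonormal basis of $\mathcal V_j$. Since $d\theta=O(\varepsilon^2)$, the compression of $D$ to $\mathcal V_j$ is
$$u_ju_j^*-v_jv_j^*+\tilde O(\varepsilon^2\lambda).$$
Its largest eigenvalue is separated from the others by $(1-o(1))\lambda$. A corresponding unit eigenvector $x_j\in\mathcal V_j$ therefore satisfies, for an unknown phase $z_j$,
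$$x_j=z_ju_j/\sqrt\lambda+\tilde O(\varepsilon^2),\qquad u^Tx_j=\sqrt\lambda\,(z_j+\tilde O(\varepsilon^2)),\qquad v^Tx_j=\tilde O(\varepsilon^2\sqrt\lambda). \tag{8}$$

**Alignment of the phases.** Repeatedly halve the interval of band indices, as evenly as possible. This gives a binary tree of depth $O(L)$. Process it from the leaves upwards, computing $D$ from a new fresh pair at each level.

Consider two siblings containing $g_1$ and $g_2$ bands. These sizes are within a factor 2 of each other. Let $y_i$ be the sum of the current $x_j$ over sibling $i$, and $\mu_i$ the mean of the corresponding $z_j$. Then $\|y_i\|^2=g_i$, and (7) and (8) give
$$y_1^*Dy_2=\lambda g_1g_2\big(\bar\mu_1\mu_2+\tilde O(\varepsilon^2)\big).$$
Multiply all $x_j$ and $z_j$ of the second sibling by the phase that makes the left side positive. This preserves (8). If $|\mu_1|,|\mu_2|\ge1/2$, the arguments of the two means now differ by at most some $\psi\lesssim\varepsilon^2$, where $\psi$ does not depend on the node. The argument of the mean over the union lies between them.

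By induction, at a node of height $t$, each $z_j$ is within angle $t\psi$ of the mean. Since $t\psi<1$, this mean has modulus at least $\cos1>1/2$, which sustains the induction. At the root, all $z_j$ are within $\tilde O(\varepsilon^2)$ of one phase $z$. By orthogonality,
$$x:=\sqrt\lambda\sum_jx_j=zu+\tilde O(\varepsilon^2).$$
The leading unit eigenvector of $\operatorname{Re}(xx^*)$ is thus $su+\tilde O(\varepsilon^2)$ for a sign $s$. Appending a zero gives a vector $\tilde c_1$ within $\varepsilon$ of $sc_1$.

**Propagation.** Take one more pair, with the map $\Phi$ of Lemma 7. Suppose $\|\tilde c_r-sc_r\|\le\varepsilon$. Delete the first entry of $\tilde c_r$ and append a zero. By the Hankel structure, the resulting vector $x$ is within $\varepsilon+\|C\|_\infty\le2\varepsilon$ of $sc_{r+1}$. Since $\Phi(-x)=-\Phi(x)$, the vector $\tilde c_{r+1}=\Phi(x)$ is within $\varepsilon$ of $sc_{r+1}$. Lemma 7 is uniform in $x$, so the same pair serves for all $r$. ∎

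### 4.2 One factor in a random linear space

**Proposition 9.** *In model (S), under (2), a matrix satisfying (5) can be computed from one pair of blocks and one leading eigenvector.*

*Proof.* Let $S_p$ and $S'_p$ consist of rows $1,\dots,k$ and $k+1,\dots,2k$ of $S(p)$, divided by $\sqrt k$. Put $C'=\sum_p\gamma_pS'_p$. Slices $k+1,\dots,2k$ of the data give $W=\operatorname{Off}(C'\Gamma C'^T)$. Form the symmetric matrix
$$Z_{pp'}=\operatorname{tr}(S_p'^TWS'_{p'}).$$
Let $\hat\gamma$ be a unit eigenvector for its largest eigenvalue, and set $\tilde C=\sum_p\hat\gamma_pS_p$. Both the procedure and the law of the basis are invariant under orthogonal mixing of the $S(p)$. We may therefore assume $\gamma=e_1$, so that $C'=S'_1$.

Let $W_0=\operatorname{Off}(C'C'^T)$. Then $\mathbb E\|W_0\|_F^2=R(1-1/k)$. Each entry of $W_0$ has fourth moment $O(R^2/k^4)$, and entries with disjoint index pairs are independent. So $\|W_0\|_F^2$ has variance $O(R^2/k)$, and it equals $R(1+\tilde O(\theta))$.

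Lemma 5 also holds for $C'$. Applying Lemma 6(c) to its rows gives
$$\|W-W_0\|_F\lesssim k\big(\rho/n+\sqrt{\rho/(nk)}\big)\lesssim\theta\sqrt R .$$
It follows that $\|W\|_F\lesssim\sqrt R$ and $Z_{11}=\langle W,W_0\rangle=R(1+\tilde O(\theta))$. Also $\|W\|\lesssim\rho$, by (4).

The matrices $S'_p$, $p\ge2$, are independent of $(W,C')$. Conditionally on $(W,C')$, each $Z_{1p}$ with $p\ge2$ is centred Gaussian, with variance $\|WC'\|_F^2/k\lesssim\rho^2$. These entries form a vector of norm $\lesssim\rho\sqrt\omega$.

For the block $p,p'\ge2$, apply Lemma 4(iv) with $t=L^2$ to $(W\otimes\mathrm{Id}_R)/k$. This matrix has trace zero, Frobenius norm $\lesssim\rho$ and spectral norm $\lesssim\rho/k$. The block has norm $\lesssim\rho\sqrt\omega+\rho\omega/k\lesssim\rho\sqrt\omega$.

Since $\rho\sqrt\omega/R=\sqrt\omega/k=O(\varepsilon^6)$, we conclude that $Z/R=e_1e_1^T+\tilde O(\varepsilon^6)$. Hence $\hat\gamma=s\gamma+\tilde O(\varepsilon^6)$ for a sign $s$. Finally, $\hat\gamma$ is independent of the $S_p$. Given $\hat\gamma$, the entries of $\tilde C-sC$ are $N(0,\|\hat\gamma-s\gamma\|^2/k)$, and Lemma 4(i) yields (5). ∎

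## 5 Solutions with refinements

We now turn (5) into a decomposition of arbitrary accuracy. Multiplying the first and third factors by $s$ changes neither the rank-1 terms nor the law of the fresh blocks, so we assume $s=1$.

If $G$ and $G'$ are blocks of different factors, the matrix $G'(G\odot C)^T$ is an unfolding of known data. The estimates of $G'$ below have the form $G'Q$, where $Q$ does not involve $G'$. The proof conditions on $Q$ and not on $G'Q$, so $G'$ remains fresh.

**Definition 10.** *A state of accuracy $\eta$ consists of two computed matrices*
$$\hat G=G(\mathrm{Id}+M)\Lambda,\qquad\hat C=(C+E)\Lambda'.$$
*Here $G$ is a fresh block, $\Lambda$ and $\Lambda'$ are invertible diagonal matrices, and $M,E$ are fixed, with $\operatorname{Diag}M=0$, $\|M\|\le\eta$ and $\|E\|_\tau\le\eta$.*

**Lemma 11.** *From $\tilde C$ and $O(L^2)$ fresh blocks, one can compute a state of accuracy $\delta$.*

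*Proof.* The convex sets $\{X:\|X-\tilde C\|_c\le\varepsilon\}$ and $\{X:\|X\|\le\varepsilon\tau\}$ both contain $C$. The Frobenius projections on them are explicit: one projects each column on a ball, and the other clips singular values. Alternate them from $X_0=\tilde C$, beginning with the second set. Then
$$\|X_{t+1}-C\|_F^2\le\|X_t-C\|_F^2-\|X_{t+1}-X_t\|_F^2,\qquad\|X_0-C\|_F^2\le R\varepsilon^2.$$
So one of the first $R$ steps has length at most $\varepsilon$. Take for $\hat C$ an endpoint of this step that lies in the second set. Then $\hat C=C+E$ with $\|E\|_\tau\le3\varepsilon$.

Apply Lemma 7, with a new pair, to the columns of $\hat C$. For one block $G_0$ of this pair, we obtain a matrix $\hat G_0$ with unit columns, each within $\tilde O(\varepsilon)$ of the corresponding column of $G_0$ up to sign. Take fresh blocks $G_1,G_2,\dots$ so that consecutive blocks come from different factors, and compute
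$$\hat G_{t+1}=G_{t+1}(G_t\odot C)^T(\hat G_t\odot\hat C).$$
For $t\ge1$ we have $\hat G_t=G_tQ_t$, where
$$Q_1=(G_0\odot C)^T(\hat G_0\odot\hat C),\qquad Q_{t+1}=(G_t^TG_tQ_t)\circ(C^T\hat C).$$
The diagonal entries of $Q_1$ are $\pm1+\tilde O(\varepsilon)$. By (4), $\|Q_1\|_c\le2$, so $\|Q_1\|\le2n$. Lemma 6(a) and (1) give
$$Q_{t+1}=Q_t\circ\Omega+\tilde O(\varepsilon\|Q_t\|). \tag{9}$$

The recursion acts on each column separately. Applying the same estimate to $Q_te_re_r^T$ shows that each column of the error in (9) is $\tilde O(\varepsilon\|Q_t\|_c)$. Thus, for $O(L^2)$ steps, $\|Q_t\|_c\le3$ and the diagonal entries stay equal to $\pm1+\tilde O(\varepsilon)$.

Iterating (9) $q$ times and using (3), we get
$$Q_{t+q}=\operatorname{Diag}Q_t+\tilde O(\varepsilon\|Q_t\|).$$
In particular $\|Q_{t+q}\|\le2+\|Q_t\|/2$. After $O(L)$ groups of $q$ steps, $\|Q_t\|\le5$. After one more group, $\|\operatorname{Off}Q_t\|\lesssim\varepsilon$. Take $\Lambda=\operatorname{Diag}Q_t$ and $M=(\operatorname{Off}Q_t)\Lambda^{-1}$. ∎

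**Lemma 12.** *From a state of accuracy $\eta\le\delta$ and $O(L)$ fresh blocks, one can compute a state of accuracy $\eta/2$.*

*Proof.* **The round.** Start from $G_0=G$ and $\hat G_0=\hat G$. Perform $q$ least squares steps, on blocks taken alternately from the two factors:
$$\hat G_{t+1}=G_{t+1}Y_t^T\hat Y_t(\hat Y_t^T\hat Y_t)^{-1},\qquad Y_t=G_t\odot C,\quad\hat Y_t=\hat G_t\odot\hat C. \tag{10}$$
In each of the last two steps, also apply (10) with $G_{t+1}$ replaced by an extra fresh block of the same factor. This gives estimates $(\hat A,\hat B)$ of a fresh pair $(A,B)$. With $\hat Y=\hat A\odot\hat B$ and $T^{(1)}=(A\odot B)C^T$, put
$$\Psi=(T^{(1)}-\hat Y\hat C^T)^T\hat Y,\qquad\hat C_{\rm new}=\hat C+\Psi\,(\operatorname{Diag}\hat Y^T\hat Y)^{-1}. \tag{11}$$
The new state is $(\hat G_q,\hat C_{\rm new})$. Formulas (10) and (11) commute with diagonal rescalings of the three estimates whose product is $\mathrm{Id}$. In analysing each step, we may therefore remove the scalings of two of the estimates.

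**The least squares steps.** Let $\hat C=C+E$ and $\hat G_t=G_tQ$, where $Q=\mathrm{Id}+M_t$, $\operatorname{Diag}M_t=0$ and $\|M_t\|\le3\eta$. Then $\hat Y_t-Y_t=(G_tM_t)\odot\hat C+G_t\odot E$. By Lemma 6(a) and (1),
$$\hat Y_t^T\hat Y_t=(Q^TQ)\circ(\hat C^T\hat C)+\tilde O(\varepsilon)=\mathrm{Id}+\tilde O(\delta),$$
$$\begin{aligned}(\hat Y_t-Y_t)^T\hat Y_t&=(M_t^TQ)\circ(\hat C^T\hat C)+Q\circ(E^T\hat C)+\tilde O(\varepsilon\eta)\\&=M_t^T\circ\Omega+\operatorname{Diag}(E^TC)+\tilde O(\delta\eta).\end{aligned}$$
Hence $\hat G_{t+1}=G_{t+1}Q'$, with
$$Q'=\mathrm{Id}-M_t^T\circ\Omega-\operatorname{Diag}(E^TC)+\tilde O(\delta\eta)=\mathrm{Id}+O(\eta). \tag{12}$$
Write $Q'=(\mathrm{Id}+M_{t+1})\operatorname{Diag}Q'$. Then
$$M_{t+1}=-M_t^T\circ\Omega+\tilde O(\delta\eta).$$
Unroll this recursion. The first part of (3) gives $\|M_t\|\le2\eta+\tilde O(\delta\eta)\le3\eta$ for $t\le q$, which justifies the hypothesis by induction. Since $\operatorname{Diag}M_0=0$, the second part of (3) gives $\|M_q\|\lesssim\delta\eta$.

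**The update of $\hat C$.** By (12), after a rescaling with product $\mathrm{Id}$,
$$(\hat A,\hat B,\hat C)=(AQ_A,\ BQ_B,\ C+E),\qquad Q_A,Q_B=\mathrm{Id}+O(\eta), \tag{13}$$
where $Q_A$ and $Q_B$ do not involve $A$ or $B$. Expanding (11),
$$\begin{aligned}-\Psi={}&C\big[((Q_A-\mathrm{Id})^TA^TAQ_A)\circ(Q_B^TB^TBQ_B)\big]\\&+C\big[(A^TAQ_A)\circ((Q_B-\mathrm{Id})^TB^TBQ_B)\big]\\&+E\big[(Q_A^TA^TAQ_A)\circ(Q_B^TB^TBQ_B)\big].\end{aligned}$$
By Lemma 6(b), replacing $A^TA$ and $B^TB$ by $\mathrm{Id}$ costs $\tilde O(\varepsilon\eta)$ in the norm $\|\cdot\|_\tau$. Each bracket then has the form $X\circ X'$, where $\operatorname{Off}X$ and $\operatorname{Off}X'$ have spectral norm $O(\eta)$.

The off-diagonal part of such a bracket has spectral norm $O(\eta^2)$, by (1). Its columns have $\ell_1$-norm $O(\eta^2)$, by the Cauchy–Schwarz inequality. It therefore contributes $O(\eta^2)$ to $\Psi$ in $\|\cdot\|_\tau$. The diagonal parts are $O(\eta)$ for the first two brackets, and $\mathrm{Id}+O(\eta)$ for the third. Thus, in $\|\cdot\|_\tau$,
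$$\Psi=-E+C\Delta+\tilde O(\delta\eta),$$
with $\Delta$ diagonal and $\|\Delta\|=O(\eta)$.

Lemma 6(b) also gives $\operatorname{Diag}\hat Y^T\hat Y=\mathrm{Id}+\tilde O(\delta)$. Hence $\hat C_{\rm new}=(C+E_{\rm new})(\mathrm{Id}+\Delta)$ with $\|E_{\rm new}\|_\tau\lesssim\delta\eta$. Neither $M_q$ nor $E_{\rm new}$ involves $G_q$, and both errors are at most $\eta/2$. ∎

The supply of blocks is limited, so the final iteration must reuse the data. It relies on the conditioning of the map $\mathcal F(A,B,C)=(A,B,C)\cdot\boldsymbol I$.

**Lemma 13.** *Let $A$ and $B$ now be the first $n$ rows of the first two factors, divided by $\sqrt n$. Let $\mathcal S$ be the space of triples $(X,Y,Z)$ with $x_r\perp a_r$ and $y_r\perp b_r$ for all $r$. In Frobenius norms, the differential of $\mathcal F$ at $(A,B,C)$, restricted to $\mathcal S$, has all singular values $1+\tilde O(\varepsilon)$.*

*Proof.* Expand the squared norm of $\mathcal F(X,B,C)+\mathcal F(A,Y,C)+\mathcal F(A,B,Z)$. By (4), the three squares add up to $(1+\tilde O(\varepsilon))\|(X,Y,Z)\|_F^2$.

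In the cross terms, the summands with $r=s$ vanish on $\mathcal S$. After renaming the variables, each cross term is a bilinear form
$$\sum_{r,s}\langle x_r,g_s\rangle\langle p_r,y_s\rangle H_{rs},\qquad H=\operatorname{Off}(W^TW),$$
where $(G,P,W)$ is $(A,B,C)$, $(A,C,B)$ or $(B,C,A)$. Its matrix is $N_{(r,i),(s,j)}=G_{is}P_{jr}H_{rs}$, which is centred Gaussian given $P$ and $W$.

The matrix $\mathbb EN^TN$ is block diagonal in $s$, with blocks $\sum_rH_{rs}^2p_rp_r^T$. By Lemma 5, its norm is at most $\|P\|^2\|H\|_\infty^2\lesssim\theta^2$ in all three cases.

The matrix $\mathbb ENN^T$ is block diagonal in $i$, with blocks $n^{-1}(P^TP)\circ H^2$. We have
$$H^2\preceq2\|W\|^2\,W^TW+2(\operatorname{Diag}W^TW)^2 .$$
The Schur product theorem and (4) then give $\|\mathbb ENN^T\|\lesssim\rho/n=\theta^2$. By Lemma 4(ii), $\|N\|\lesssim\theta$. ∎

*Proof of Proposition 2.* Apply Proposition 8 or 9, then Lemma 11, then $O(L)$ rounds of Lemma 12. This uses $O(L^2)$ blocks and gives a state of accuracy $n^{-20}$.

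Run the steps (10) once more, replacing the extra pair by the matrices $A,B$ of Lemma 13. Equation (13) still holds, since it is an identity for any target rows and the bounds on $Q_A,Q_B$ do not involve these rows. Rescale the resulting triple so that $\hat A$ and $\hat B$ have unit columns, and call it $x_0$.

Define $\mathcal S_0$ like $\mathcal S$, with $\hat a_r,\hat b_r$ in place of $a_r,b_r$. Let $x_*$ be the exact decomposition with columns
$$\frac{a_r}{\langle a_r,\hat a_r\rangle},\qquad\frac{b_r}{\langle b_r,\hat b_r\rangle},\qquad\langle a_r,\hat a_r\rangle\langle b_r,\hat b_r\rangle\,c_r .$$
Then $x_*\in x_0+\mathcal S_0$ and $\|x_*-x_0\|_F\le n^{-10}$. The scale factors have modulus $1+o(1)$. By Lemma 13, the differential at $x_*$ has smallest singular value $1-o(1)$ on $\mathcal S$.

In the unit ball around $x_*$, all factors have Frobenius norm $O(n)$. There the differential of $\mathcal F$ has norm $O(n^2)$ and Lipschitz constant $O(n)$. Every unit vector of $\mathcal S_0$ is within $O(n^{-10})$ of $\mathcal S$. So the restriction $J_0$ to $\mathcal S_0$ of the differential at $x_0$ has smallest singular value at least $1/2$.

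The tensor $\mathcal F(x_*)$ is known from the data. Iterate
$$x_{t+1}=x_t-J_0^\dagger\big(\mathcal F(x_t)-\mathcal F(x_*)\big).$$
The iterates stay in $x_0+\mathcal S_0$. If $\|x_t-x_*\|_F\le n^{-10}$, then
$$\|x_{t+1}-x_*\|_F\le2\|\mathcal F(x_t)-\mathcal F(x_*)-J_0(x_t-x_*)\|_F=O(n^{-9})\|x_t-x_*\|_F .$$
The error is thus at least halved at every step.

Finally, compute all rows of the three original factors by least squares, using the Khatri-Rao products of the factors of $x_t$. By (4), these have singular values $1+o(1)$. The original factors have Frobenius norms $(IJK)^{O(1)}$ by Lemma 4(i), so the error on the rank-1 terms is at most $(IJK)^{O(1)}2^{-t}$. It suffices to take $t=O(\log(IJK/\xi))$. Every stage has polynomial cost, and none of the probabilistic events depends on $\xi$. ∎

## 6 Examples and concluding remarks

### 6.1 One Hankel or Toeplitz factor

For $n\times n\times n$ tensors, the bounds on the number of terms compare as follows.

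| Setting | Number of terms |
|---|---|
| One generic Hankel factor [1] | $n-2$ |
| Generic unstructured factors [6] | $(2-\epsilon)n$ |
| Random symmetric tensors [7], [8] | $n^{3/2}/(\log n)^{O(1)}$ |
| Gaussian factors, one of them Hankel (Proposition 2) | $n^2/(\log n)^\kappa$ |
| Necessary for uniqueness (Proposition 3) | at most $n^3/(2n-1)$ |

For $n\times n\times K$ tensors with $K\le n$, Proposition 2 reaches $nK/(\log n)^\kappa$ terms, and uniqueness fails beyond $nK$. There is no conflict with [9], which concerns independent components with no known structure.

### 6.2 Several structured factors

Suppose $A$ and $B$ are also generated as in model (S), from independent bases of any sizes. They then have independent Gaussian entries, so Proposition 2 applies unchanged. In this random setting, the constraint on the product $\omega(A)\omega(B)$ in [1, Props. 9 and 10] is not needed, nor is full column rank of $C$.

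### 6.3 Concluding remarks

The result is asymptotic and concerns noiseless data. We have not optimized $\kappa$, and the splitting into blocks serves the proof rather than practical efficiency. When $K$ is much larger than $n$, our bound stays at $n^2/(\log n)^\kappa$ and does not approach the parameter count. That regime, and a comparable guarantee for generic rather than Gaussian factors, are not settled here.

## References

[1] P. Comon, M. Sørensen, and E. Tsigaridas, "Decomposing tensors with structured matrix factors reduces to rank-1 approximations," Report I3S/RR-2009-11, 2009.

[2] M. Sørensen and P. Comon, "Tensor decompositions with banded matrix factors," *Linear Algebra Appl.*, vol. 438, 2013.

[3] J. H. de M. Goulart, M. Boizard, R. Boyer, G. Favier, and P. Comon, "Tensor CP decomposition with structured factor matrices: algorithms and performance," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

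[4] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[6] P. Kothari, A. Moitra, and A. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," arXiv:2411.14344.

[7] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," arXiv:1610.01980.

[8] J. Ding, T. d'Orsi, C.-H. Liu, S. Tiegel, and D. Steurer, "Fast algorithm for overcomplete order-3 tensor decomposition," arXiv:2202.06442.

[9] A. Wein, "Average-case complexity of tensor decomposition for low-degree polynomials," in *STOC*, 2023.

[10] A. V. Jha, D. Mazzali, and J. Xu, "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768.

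[11] A. Anandkumar, R. Ge, and M. Janzamin, "Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates," arXiv:1402.5180.

[12] T. Kailath, S.-Y. Kung, and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, vol. 68, 1979.

[13] A. Singer, "Angular synchronization by eigenvectors and semidefinite programming," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[14] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," in *STOC*, 2013.

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[16] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
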